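# Exact exponents for the strongly homogeneous zones of planar total variation denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the total variation estimate of a Lipschitz image on the two-dimensional torus, observed in Gaussian noise with power spectrum $|k|^{-2-2H}$, where $-1<H<1/2$. For each fixed regularization parameter, the following holds almost surely. The estimate is locally constant outside a closed set which, when nonempty, has Hausdorff and box dimension exactly $\max\{1,4(1+H)/3\}$. If $H>-1/4$, the estimate is continuous, even when the data are only a distribution. Its Hölder exponent is $(1+4H)/3$, up to a logarithm, and this exponent is sharp unless the estimate is constant. If $H<-1/4$, its whole derivative is carried by jumps, although the original image has none. The constant zones are stable under small bounded perturbations of the data. The proofs rest on a coalescence estimate that holds simultaneously for all level lines.

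**Key words.** total variation, staircasing, fractional Gaussian field, Hausdorff dimension, jump set, coalescence

**AMS subject classifications.** 49Q20, 60G60, 28A80, 94A08

## 1. Introduction

Let a Lipschitz image $f_0$ on $\mathbb T=\mathbb R^2/\mathbb Z^2$ be observed as $f=f_0+\xi$. The noise $\xi$ is the real, centered, stationary Gaussian field with $\hat\xi(0)=0$ and

$$\mathbb E|\hat\xi(k)|^2=\sigma^2|k|^{-2-2H}\quad (k\ne0),\qquad \sigma>0,\qquad -1<H<\tfrac12. \tag{1.1}$$

It is a fractional Brownian field for $H>0$ and the Gaussian free field for $H=0$. White noise is the excluded endpoint $H=-1$. For a fixed $\lambda>0$, the estimate $\hat u$ of Rudin, Osher, and Fatemi [19] minimizes

$$\mathcal E_f(u)=\lambda|Du|(\mathbb T)+\tfrac12\int_{\mathbb T}u^2-\langle f,u\rangle. \tag{1.2}$$

For $f\in L^2$, this differs from $\lambda|Du|(\mathbb T)+\frac12\|u-f\|_2^2$ by a constant.

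Nikolova [16] explained, in finite dimension, why regularizers that are nonsmooth at zero produce *strongly homogeneous zones*, on which the differences of the estimate vanish exactly. For total variation, this is the staircasing effect. Her theory does not say how much of the image these zones fill, or how the estimate passes from one zone to another. In particular, it leaves open whether the steps of the staircase are true edges in the continuum.

*We determine the exact dimension of the set separating the zones, and we show that the passage from continuous transitions to true edges occurs at $H=-1/4$.* Put

$$\Sigma=\operatorname{supp}D\hat u,\qquad \alpha=\frac{1+4H}{3},\qquad \beta=\frac{1-2H}{3}\in(0,1),\qquad \alpha_+=\max\{\alpha,0\}.$$

Under (1.1), the following statements hold almost surely.

- In every open set that it meets, $\Sigma$ has Hausdorff and box dimension $1+\alpha_+$ (Theorem 6.2).
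- If $H>-1/4$, then $\hat u$ has modulus of continuity $O(\varrho^\alpha|\log\varrho|^{2/3})$. Its pointwise exponent equals $\alpha$ at $|D\hat u|$-almost every point (Theorem 3.4 and Corollary 6.3).
- If $H<-1/4$, then $D\hat u$ equals its jump part (Theorem 5.1).
- Compact subsets of the zones remain inside zones under all sufficiently small $L^\infty$ perturbations of $f$ (Theorem 7.1).

For example, with Gaussian free field noise the data are not a function, yet a nonconstant estimate has Hölder exponent $1/3$ and varies only on a set of dimension $4/3$. The estimate is constant only if $\langle f-\bar f,u\rangle\le\lambda|Du|(\mathbb T)$ for all $u$, where $\bar f$ is the mean of $f$. Hence $\mathbb P(\Sigma\neq\emptyset)$ is always positive, and it tends to one as $\lambda\to0$.

Staircasing in one continuous variable is analyzed in [18, 4]. In higher dimensions, Jalalzai [13] proved that constant zones occur at extrema. Chambolle, Duval, Peyré, and Poon [9] localized $\Sigma$ in the limit of small $L^2$ noise and small $\lambda$. Caselles, Chambolle, and Novaga proved that bounded $BV$ data acquire no new jumps [5], and that Hölder continuity passes from the data to the estimate [6]; see [8] for recent results on jumps. Those theorems transfer regularity that the data already possess. Here the exponent $\alpha$ exceeds the exponent $H$ of the data, and for $H\le0$ those theorems do not apply.

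The closest dimension result known to us is one-dimensional. It concerns the regular points of the Burgers equation with Brownian or fractional Brownian data, and is due to Sinai [20] and Molchan [15].

A heuristic balance explains the exponents. Moving a level line by $\delta$ over a length $\ell$ costs $\delta^2/\ell$ in perimeter. The noise contributes $\delta^{H+3/2}\ell^{1/2}$ beyond its linear term. These quantities agree when $\ell=\delta^\beta$. A change $s$ of the level contributes $s\delta\ell$, which is comparable when $s=\delta/\ell^2=\delta^\alpha$. The first balance is the Flory argument. It has been justified for the height of a pinned interface in disorder that is independent between columns by Dembin, Elboim, and Peled [12]; see also [17].

Our task is to control all level lines at once in an isotropic field, and to prove that nearby lines merge. Two ideas have precedents. Averaging independent layers of a field along curves that depend on it is used by Colombo, Hess-Childs, and Rowan [10] for first-order differential equations. Forcing coalescence by making the surroundings of a minimizing path expensive comes from first-passage percolation [14, 11], and we borrow the word *attractive* from [11].

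**Organization of the paper.** Section 2 introduces level lines and decomposes the noise. Section 3 compares neighboring lines and proves continuity. Coalescence is established in section 4, and is applied to jumps in section 5 and to the dimension in section 6. Section 7 treats stability, and section 8 concludes. The Gaussian estimate behind section 3 is proved in the appendix.

## 2. Level lines of the estimate

Dividing $f$ and $u$ by $\lambda$, we assume $\lambda=1$. The letters $C,c$ denote deterministic positive constants, and $M$ denotes a finite random constant. None depends on the scale index $j$. "For large $j$" allows an almost surely finite threshold, uniform over the curves and points concerned. All measures are completed, so analytic sets are measurable.

### 2.1. Zones and level sets

**Definition 2.1.** *The strongly homogeneous zones of $\hat u$ are the connected components of $\mathbb T\setminus\Sigma$.*

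Fix $0<\nu_0<\min\{1,1+H\}$. By Kolmogorov's criterion, almost surely $f=\bar f+\operatorname{div}F$ with $F\in C^{\nu_0}$. For $u\in BV$, define $\langle f,u\rangle=\bar f\int u-\int F\cdot Du$. Uniform approximation of $F$ by smooth fields gives

$$|\langle f,u\rangle|\le\tfrac12|Du|(\mathbb T)+M\|u\|_1 .$$

The direct method therefore yields a unique minimizer of (1.2), as well as minimizers of

$$E\longmapsto \operatorname{Per}(E)+t|E|-\langle f,1_E\rangle. \tag{2.1}$$

The usual level set argument [7] applies unchanged. Submodularity of the perimeter orders the minimizers of (2.1) at different levels. They are trivial for large $|t|$, and the coarea formula assembles them into a minimizer of (1.2). Thus $\hat u$ is bounded, and $E_t=\{\hat u>t\}$ is the smallest minimizer of (2.1).

Let $E$ minimize (2.1) with $|t|\le M$, and let $E\triangle E'\Subset B$, a ball of radius $\varrho$. Subtracting from $F$ its value at the center of $B$ gives

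$$(1-M\varrho^{\nu_0})\operatorname{Per}(E;B)\le(1+M\varrho^{\nu_0})\operatorname{Per}(E';B)+M\varrho^2 .$$

For small $\varrho$ it follows that

$$\operatorname{Per}(E;B)\le M\varrho,\qquad \operatorname{Per}(E;B)\le \operatorname{Per}(E';B)+M\varrho^{1+\nu_0}. \tag{2.2}$$

We use Tamanini's regularity theorem [21] in its planar form: a set satisfying (2.2) is, near each boundary point, a $C^{1,\nu_0/2}$ subgraph. The size of the neighborhood and the norm of the graph are uniform in terms of the constants in (2.2). This uniformity follows from $\varepsilon$-regularity and compactness, since the only nontrivial entire perimeter minimizers in the plane are half-planes.

By (2.2) and the coarea formula,

$$|D\hat u|(B)\le M\varrho\,\operatorname{osc}_B\hat u. \tag{2.3}$$

### 2.2. Charts

Put $\nu=\nu_0/4$. Let $\kappa\in(0,1/10)$ be a small constant, to be fixed in section 3. A *chart* is a rectangle $Q=(-r,r)\times(-3r,3r)$, with $r<10^{-2}$, in Cartesian coordinates $(x,x_2)$. A *curve* is a Lipschitz function whose graph lies in $Q$.

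**Definition 2.2.** *A curve $y$ on $(-r,r)$ is a level line of $Q$, with level $t$, if*

$$E_t\cap Q=\{x_2<y(x)\},\qquad |t|\le1/r,\quad |y|\le r,\quad |y'|\le\kappa,\quad [y']_{C^\nu}\le1 .$$

We use only charts with rational center, angle, and size. By uniform regularity, almost surely finitely many of them have the following covering property: every point of every $\partial E_t$ lies on a level line of level $t$ in one of these charts, with $|x|\le r/4$. Since there are countably many charts, it suffices to prove almost sure estimates in a fixed one.

The *action* of a curve over an interval $I$ is

$$A_t(y;I)=\int_I\Big(\sqrt{1+y'^2}+ty\Big)dx-W(y;I),\qquad W(y;I)=\langle f,1_{\{x\in I,\ -3r<x_2<y(x)\}}\rangle .$$

We omit $I$ when it is $(-r,r)$. On every interval, a level line minimizes $A_t$ among curves with the same end values.

Since $W$ is a flux of $F$ plus an area term, the action is $\nu$-Hölder on 2-Lipschitz curves for the $W^{1,\infty}$ norm. Set $\delta_j=2^{-j}$ and $q=\lceil5/\nu^2\rceil$. We obtain the following rounding rule.

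**(R)** *For large $j$, changing $t\in[-2/r,2/r]$ by at most $\delta_j^q$, and a 2-Lipschitz curve by $O(\delta_j^{q\nu})$ in $W^{1,\infty}$, changes the action by at most $\delta_j^4$.*

### 2.3. Layers and scales

Let $\rho\ge0$ be a smooth radial probability density supported in the unit disk, and put $\rho_\tau=\tau^{-2}\rho(\cdot/\tau)$. Given a white noise $\mathsf N$ on $\mathbb T\times(0,\infty)$, define independent smooth fields

$$\xi_i=c_0\int_{\mathbb T\times(\delta_{i+1},\delta_i)}\tau^{H+1/2}\rho_\tau(\cdot-\boldsymbol p)\,\mathsf N(d\boldsymbol p,d\tau),\qquad i\ge3 .$$

Their sum has spectrum $c_0^2\int_0^{1/8}|\hat\rho(\tau k)|^2\tau^{2H+1}d\tau$. Choose $c_0$ so that the same integral over $(0,\infty)$ equals (1.1). The missing part is nonnegative and decays rapidly in $k$, so it is the spectrum of a smooth field, which we take independent of $\mathsf N$.

Adding a constant to $f$ only adds that constant to $\hat u$. After conditioning on the smooth field, we may therefore assume

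$$f=g+\sum_{i\ge3}\xi_i,\qquad g\text{ deterministic and Lipschitz}.$$

The corresponding series for $F$ converges uniformly almost surely, by the Itô–Nisio theorem. Hence $W$ can be computed layer by layer, simultaneously for all curves.

Define the length and energy scales

$$\ell_j=\kappa^{2/3}j^{-1/3}\delta_j^\beta,\qquad e_j=\delta_j^2/\ell_j .$$

Note that $\alpha=1-2\beta$. For large $j$,

$$\delta_j^{H+3/2}\ell_j^{1/2}=\kappa j^{-1/2}e_j,\qquad e_j\ge\delta_j^{1+\alpha+\beta},\qquad 2\le e_j/e_{j+1}\le4 . \tag{2.4}$$

A *$j$-window* is an interval $I\subset(-r,r)$ of length $\ell_j$ with left endpoint in $\delta_j\mathbb Z$. For large $j$, every point of $[-3r/4,3r/4]$ lies in the middle third of a $j$-window. All points at which we use windows lie in this interval. We write

$$\|w\|_I=\sup_I|w|+|I|^{1/2}\|w'\|_{L^2(I)} .$$

By the theorem of Birman and Solomyak [3], the ball $\{\|w\|_I\le R\}$ is covered by $\exp(CR/\theta)$ balls of radius $\theta\le R$ for the uniform norm. We combine this with Dudley's entropy bound and Gaussian concentration [1].

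## 3. Comparison of neighboring level lines

### 3.1. The key estimate

At scale $(\ell_j,\delta_j)$, the noise acts almost linearly on displacements of a level line. Moreover, the coarse layers determine the line up to polynomially many choices.

**Proposition 3.1.** *Let $\kappa$ be small enough. For large $j$, each $j$-window $I$ carries a family $\mathcal Z(I)$ of at most $\delta_j^{-4q}$ curves, which are 1-Lipschitz and measurable with respect to $\xi_3,\dots,\xi_j$, with the following property. Almost surely, for large $j$, for every $I$ and every level line $y$:*

(a) *some $z\in\mathcal Z(I)$ satisfies $\|y-z\|_I\le\delta_j$;*

(b) *there is a linear form $\Lambda$ such that, for all curves $y+w$ on $I$,*

$$|W(y+w;I)-W(y;I)-\Lambda(w)|\le C\kappa\,\frac{\|w\|_I^2+\delta_j^2}{\ell_j}. \tag{3.1}$$

*The constant $C$ does not depend on $\kappa$.*

The proof is given in the appendix.

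### 3.2. Pairs of level lines

A *pair* consists of level lines $y\le y^*$ with levels $t\ge t^*$. Its *gap* is $h=y^*-y$, and its *level difference* is $s=t-t^*$. A *$j$-pinch* is a point where $h<6\delta_j$.

**Lemma 3.2.** *Let $\kappa$ be small enough. Almost surely, for large $j$, every pair satisfies*

$$\|h\|_I+s\ell_j^2\le C\,(h(x)+\delta_j)$$

*whenever $x$ lies in the middle third of a $j$-window $I$.*

*Proof.* Let $m$ be the affine function with the end values of $h$ on $I$. Let $v$ solve $-v''=s$ with zero end values, and put $\psi=(h-m-v)/2$. Then $\psi$ vanishes at both ends, and all slopes involved are $O(\kappa)$. By minimality,

$$0\le A_t(y+\psi;I)+A_{t^*}(y^*-\psi;I)-A_t(y;I)-A_{t^*}(y^*;I).$$

The second derivative of $\sqrt{1+p^2}$ is $1+O(\kappa^2)$ for $p=O(\kappa)$. So the length terms contribute $-\int(1+O(\kappa^2))\psi'(h'-\psi')$. The level terms contribute $s\int\psi=\int v'\psi'$.

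Apply (3.1) with $w=\psi$, $h-\psi$, and $h$. The linear terms cancel. Since $\int\psi'(h'-\psi'-v')=\int\psi'^2$, we obtain

$$\|\psi\|_I^2\le4\ell_j\int_I\psi'^2\le C\kappa\big(\|h\|_I^2+\|\psi\|_I^2+\delta_j^2\big).$$

As $h=m+v+2\psi$, this gives $\|\psi\|_I\le C\sqrt\kappa\,(\|m\|_I+\|v\|_I+\delta_j)$ for small $\kappa$. The functions $m$ and $v$ are nonnegative, and their explicit forms give

$$\|m\|_I+\|v\|_I+s\ell_j^2\le C(m(x)+v(x))\le C(h(x)+2\|\psi\|_I).$$

For small $\kappa$, the last term can be absorbed. ∎

We now fix $\kappa$. Let $0<\varepsilon<\beta/4$, and apply the lemma at the largest index $i$ with $\ell_i\ge3j^5\delta_j^{\beta-\varepsilon}$. For large $j$, this shows that

$$h\le\delta_j^{1-2\varepsilon/\beta}\quad\text{within distance }j^5\delta_j^{\beta-\varepsilon}\text{ of any $j$-pinch}. \tag{3.2}$$

Between two pinches, the lower line can follow the upper line at little cost.

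**Lemma 3.3.** *Almost surely, for large $j$, the following holds. If a pair has $j$-pinches $x_-,x_+$ with $x_+-x_->2\ell_j$, there is a function $w$ such that $0\le w\le h$, $|w'|\le1/2$,*

$$w=h\ \text{ on }[x_-+\ell_j,\,x_+-\ell_j],\qquad w=0\ \text{ outside }[x_--\ell_j,\,x_++\ell_j],$$

*and*

$$A_t(y+w)-A_t(y)\le C_1e_j+s\int w .$$

*Proof.* Choose windows $I_\pm$ containing $x_\pm$ in their middle thirds. Lemma 3.2 gives $\|h\|_{I_\pm}\le C\delta_j$. Put $w=\chi h$, where $\chi$ rises linearly from 0 to 1 across $I_-$ and returns linearly to 0 across $I_+$. Then $|w'|\le2\kappa+C\delta_j/\ell_j\le1/2$. Consider

$$[A_t(y+w)-A_t(y)]+[A_{t^*}(y^*-w)-A_{t^*}(y^*)].$$

The level terms give $s\int w$. The other terms cancel outside $I_\pm$. On $I_\pm$ they are at most $Ce_j$, by (3.1) and the expansion of the length used above. The second bracket is nonnegative, which proves the bound. ∎

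### 3.3. Continuity of the estimate

**Theorem 3.4.** *Let $-1/4<H<1/2$. Almost surely, $\hat u$ is continuous, and for every ball $B$ of radius $\varrho\le1/2$,*

$$\operatorname{osc}_B\hat u\le M\varrho^{\alpha}|\log\varrho|^{2/3}.$$

*Proof.* It suffices to take $\varrho=\delta_j$ with $j$ large. If $t$ lies strictly between the essential infimum and supremum of $\hat u$ on $B$, then $\partial E_t$ meets $B$. Two level lines of one chart that meet $B$ have gap at most $C\delta_j$ there. By Lemma 3.2, their levels differ by at most $C\delta_j/\ell_j^2=C\delta_j^\alpha j^{2/3}$. Summing over the finitely many covering charts bounds the essential oscillation, and hence provides a continuous representative. ∎

## 4. Coalescence of level lines

### 4.1. Gates

We isolate Gaussian coordinates that penalize passing above a given curve. Fix a nonzero Lipschitz function $\omega_0\ge0$ supported in $[3,4]$.

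**Definition 4.1.** *The gate of scale $i$, over an interval $J$ and above a deterministic 1-Lipschitz curve $\zeta$, is the function*

$$\omega(x,x_2,\tau)=1_J(x)\,\omega_0\Big(\frac{x_2-\zeta(x)}{\delta_i}\Big)\,1_{(\delta_{i+1},\delta_i)}(\tau).$$

*Its amplitude is the standard Gaussian variable $X=-\mathsf N(\omega)/\|\omega\|_2$.*

Let $J^+$ be the $\delta_i$-neighborhood of $J$. We have $f=f^\perp-X\varphi$, where $f^\perp$ is independent of $X$ and

$$\varphi=\frac{c_0}{\|\omega\|_2}\int\tau^{H+1/2}\rho_\tau*\omega(\cdot,\tau)\,d\tau .$$

The function $\varphi$ is smooth and nonnegative. It is supported in $\{x\in J^+,\ \zeta+\delta_i<x_2<\zeta+6\delta_i\}$, and its mass is

$$\mu=c\,\delta_i^{H+3/2}|J|^{1/2}. \tag{4.1}$$

Raising $X$ by $b>0$ raises the action of every curve by an amount in $[0,b\mu]$. The amount is zero if the curve stays below $\zeta+\delta_i$ on $J^+$. It is $b\mu$ if the curve stays above $\zeta+6\delta_i$ on $J^+$. Finitely many gates with disjoint supports have independent amplitudes, which are independent of a common remainder $f^\perp$.

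### 4.2. Attractive level lines

Fix $0<\varepsilon<\beta/4$, and put

$$a_j=\delta_j^{\beta-\varepsilon},\qquad s_j=\delta_j^{\alpha+4\varepsilon/\beta},\qquad Z_j^\pm(x)=x\pm[a_{j+1},a_j].$$

We call $Z_j^\pm(x)$ the *$j$-flanks* of $x$.

**Definition 4.2.** *A level line $y$ is $j$-attractive at $x$ if the following holds for every pair $(y,y^*)$ with $s\le s_j$: if both $(j-1)$-flanks of $x$ contain a $j$-pinch, then both $j$-flanks contain a $(j+1)$-pinch.*

The next proposition is the central step of the paper.

**Proposition 4.3.** *Almost surely, for large $j$, the following holds for every level line $y$. In any arithmetic progression in $[-r/2,r/2]$ with at most $j^4$ terms and step at least $10a_{j-1}$, there are fewer than $j$ terms at which $y$ is not $j$-attractive.*

*Proof.* Write $\delta=\delta_j$.

*Step 1: discretization.* Subdivide $[-r,r]$ into equal intervals of length between $\delta^q/2$ and $\delta^q$. Given a level line $y$ of level $t$, round its values at the nodes down to $\delta^{2q}\mathbb Z$, and let $\zeta$ be the piecewise affine interpolant. Round $t$ down to $\bar t\in\delta^q\mathbb Z$. Then $\|\zeta-y\|_{W^{1,\infty}}\le C\delta^{q\nu}$.

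As $t$ increases, each rounded value varies monotonically. Hence a single realization of $f$ produces at most $\delta^{-4q}$ discretizations $(\zeta,\bar t)$.

Call $w$ *admissible* if it has compact support in $(-r,r)$ and $|w'|\le1/2$. For deterministic $(\zeta,\bar t)$, put

$$\Delta(w)=A_{\bar t}(\zeta+w)-A_{\bar t}(\zeta).$$

Let $\mathcal A=\mathcal A(\zeta,\bar t)$ be the event that $(\zeta,\bar t)$ is the discretization of some level line and that $\Delta(w)\ge-\delta^3$ for all admissible $w$. Then

$$\sum_{\zeta,\bar t}\mathbb P(\mathcal A(\zeta,\bar t))\le\delta^{-4q}. \tag{4.2}$$

By (R), $\Delta(w)$ differs from $A_t(y+w)-A_t(y)$ by at most $\delta^3$ for large $j$. So $\mathcal A$ then holds for the discretization of every level line.

*Step 2: placing the gates.* Put $d=\lceil8\log_2j\rceil$. A *block* consists of $2d+3$ consecutive intervals of length $3j^\beta\ell_{j-d}$. At their centers, place gates above $\zeta$ with the successive scales

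$$j-d,\ j-d+1,\ \dots,\ j,\ j+1,\ j,\ \dots,\ j-d+1,\ j-d .$$

A gate of scale $i$ is given length $|J|=j^\beta\ell_i$. By (2.4) and (4.1), its mass satisfies

$$\mu_i\ge c\,j^{(\beta-1)/2}e_i . \tag{4.3}$$

The first and last gates of a block are *outer*, and the others are *inner*. A block has length at most $j^C\delta^\beta$. For each $x\in\delta^2\mathbb Z$, we can thus place $N=\lceil\delta^{-\varepsilon/2}\rceil$ disjoint blocks, at deterministic positions, in the middle third of each $j$-flank of $x$.

For a gate $G$ of scale $i$ and an interval $R$ containing its block, put

$$\Delta(G,R)=\inf\{\Delta(w):\ w\text{ admissible},\ \operatorname{supp}w\subset R,\ w\ge6\delta_i\text{ on }J^+\}.$$

This quantity is finite, and it is at least $-\delta^3$ on $\mathcal A$. It is nondecreasing in every amplitude and unaffected by gates lying outside $R$. In the amplitude of $G$, it is affine with slope $\mu_i$.

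Let $C_2=4C_1+8$ and $R(x)=[x-2a_{j-1},x+2a_{j-1}]$. We use two terms.

- A block $R$ is *closed* if each inner gate $G$, of scale $i$, satisfies $\Delta(G,R)>C_2e_i$.
- A $j$-flank of $x$ is *good* if it contains a closed block whose two outer gates satisfy $\Delta(G,R(x))>C_2e_j$.

*Step 3: good flanks force attraction.* Suppose both $j$-flanks of $x$ are good for the discretization of $y$. We claim that $y$ is $j$-attractive at every $x'$ with $|x'-x|\le\delta$.

Take a pair as in Definition 4.2. By (3.2) and (2.4),

$$s\int_{R(x)}h\le C\delta^{\alpha+4\varepsilon/\beta}\,\delta^{1-2\varepsilon/\beta}\,\delta^{\beta-\varepsilon}\le e_j .$$

Lemma 3.3, applied to the two given pinches, provides an admissible $w$ supported in $R(x)$. It equals $h$ on all the blocks and satisfies $\Delta(w)\le C_2e_j$. Consider a block that makes one of the flanks good. At neither of its outer gates can we have $w\ge6\delta_{j-d}$ throughout $J^+$. So there is a $(j-d)$-pinch at each outer gate.

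Suppose now that there is an $(i-1)$-pinch at each of the two gates of scale $i-1$, where $i\le j+1$. Lemma 3.3 gives a new $w$, supported in the block and equal to $h$ at the gates of scale $i$, with

$$\Delta(w)\le C_1e_{i-1}+e_j+\delta^3\le C_2e_i .$$

Since the block is closed, there is an $i$-pinch at each gate of scale $i$. By induction, the central gate has a $(j+1)$-pinch. This proves the claim.

*Step 4: the amplitudes are bounded.* We show that almost surely, for large $j$, all these gates above discretized level lines have amplitude at most $K=C\sqrt j$.

Fix $i$ and $J$. Let $i'$ be the largest index with $\ell_{i'}\ge3|J|$. Then $i'<i$ and $\delta_{i'}\le Cj\delta_i$, and $J$ lies in an $i'$-window $I$. By Proposition 3.1, every discretized level line satisfies $\|\zeta-z\|_I\le2\delta_{i'}$ for some $z\in\mathcal Z(I)$.

The curve $z$ is independent of the white noise in layer $i$. Given $z$, the amplitude is a Gaussian process of variance one indexed by $\zeta$. Its canonical distance is at most $C\sup|\zeta-\tilde\zeta|/\delta_i$. Dudley's bound on the ball $\|\zeta-z\|_I\le2\delta_{i'}$ is therefore

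$$C\int_0^2(j/\theta)^{1/2}d\theta\le C\sqrt j .$$

There are at most $\delta^{-C}$ choices of $(i,J,z)$. Concentration and the Borel–Cantelli lemma give the assertion.

*Step 5: a conditional estimate.* Fix $(\zeta,\bar t)$, grid points $x_1,\dots,x_j$ with disjoint intervals $R(x_l)$, and one $j$-flank of each. Let $\mathcal B_l$ be the event that the $l$th flank is not good although all its amplitudes are at most $K$. We claim that, beyond a deterministic value of $j$,

$$\mathbb P(\mathcal A\cap\mathcal B_1\cap\dots\cap\mathcal B_j)\le j^{-6j}\,\mathbb P(\mathcal A). \tag{4.4}$$

Condition on the remainder $f^\perp$ of all the gates in these flanks. The events then depend on finitely many independent standard Gaussian amplitudes.

The event $\mathcal A$ is increasing in each amplitude. Indeed, raising an amplitude subtracts from $f$ a nonnegative function that vanishes on $E_t$. This leaves the value of (2.1) at $E_t$ unchanged and decreases no other value. Thus $E_t$ remains the smallest minimizer, and the level line is unchanged. Moreover, no $\Delta(w)$ decreases.

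Fix $l$ and put $\mathcal A'=\mathcal A\cap\mathcal B_1\cap\dots\cap\mathcal B_{l-1}$. This event is increasing in the amplitudes of the $l$th flank, because the earlier events $\mathcal B_{l'}$ do not involve them. Let $\mathcal D_n$ be the event that none of the first $n$ blocks of this flank is closed and that all their amplitudes are at most $K$. Put

$$\mathcal F_n=\mathcal A'\cap\mathcal D_{n-1}\cap\{\text{block }n\text{ is closed}\}.$$

Raise every inner amplitude of block $n$ by $b=Cj^{(1-\beta)/2}$. By (4.3), for $C$ large this translation maps $\mathcal A'\cap\mathcal D_n$ into $\mathcal F_n$. On $\mathcal D_n$, it multiplies the Gaussian density by at least

$$p=\exp\big(-(2d+1)(bK+b^2/2)\big)\ge\exp(-Cj^{1-\beta/2}\log j).$$

Hence $\mathbb P(\mathcal F_n)\ge p\,\mathbb P(\mathcal A'\cap\mathcal D_n)$. These two events are disjoint subsets of $\mathcal A'\cap\mathcal D_{n-1}$. Since $N\ge2^{\varepsilon j/2}$, it follows that

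$$\mathbb P(\mathcal A'\cap\mathcal D_N)\le(1+p)^{-N}\mathbb P(\mathcal A')\le e^{-j}\,\mathbb P(\mathcal A'). \tag{4.5}$$

Next, let $G$ be an outer gate of block $n$, with amplitude $X$, and fix all other amplitudes. The event $\mathcal F_n$ is increasing in $X$, and $\Delta(G,R(x_l))\ge-\delta^3$ on it. So it is either empty or a half-line with a finite left endpoint $X_0$.

The slope of $\Delta(G,R(x_l))$ in $X$ is $\mu_{j-d}\ge cj^{-1/2}2^de_j\ge cj^{15/2}e_j$. Within $\mathcal F_n$, the inequality $\Delta(G,R(x_l))\le C_2e_j$ therefore confines $X$ to $[X_0,X_0+Cj^{-15/2}]$. At a point of $[X_0,K]$, the Gaussian density is at most $(K+1)\mathbb P(X\ge X_0)$. Consequently,

$$\mathbb P\big(\mathcal F_n,\ X\le K,\ \Delta(G,R(x_l))\le C_2e_j\big)\le Cj^{-7}\,\mathbb P(\mathcal F_n). \tag{4.6}$$

On $\mathcal A'\cap\mathcal B_l$, either $\mathcal D_N$ holds or the first closed block has an outer gate as in (4.6). The $\mathcal F_n$ are disjoint subsets of $\mathcal A'$. Thus (4.5) and (4.6) give $\mathbb P(\mathcal A'\cap\mathcal B_l)\le j^{-6}\mathbb P(\mathcal A')$, and (4.4) follows.

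*Step 6: conclusion.* Round the first term and the step of a progression to $\delta^2\mathbb Z$. This moves each term by at most $\delta$ and leaves the intervals $R(x)$ disjoint. There are at most $\delta^{-4}$ choices of first term and step, and at most $(2j^4)^j$ ways to choose $j$ terms with one flank each. By (4.2) and (4.4), the probability that any of the corresponding events in (4.4) occurs is at most

$$\delta^{-4q-4}(2j^4)^jj^{-6j}.$$

This is summable in $j$. The Borel–Cantelli lemma and Steps 1, 3, and 4 finish the proof. ∎

## 5. Edges created by the noise

When $\alpha<0$, the permitted level difference $s_j$ does not tend to zero. Attraction can then be iterated through all scales for a single pair.

**Theorem 5.1.** *Let $-1<H<-1/4$. Almost surely, $D\hat u$ is concentrated on the jump set of $\hat u$. In particular, $\hat u\in SBV(\mathbb T)$ and $\nabla\hat u=0$ almost everywhere. The jump set has positive length in every open set that meets $\Sigma$.*

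*Proof.* Choose $\varepsilon$ with $\alpha+4\varepsilon/\beta<0$, so that $s_j\ge1$. Let $y$ be a level line, of level $t$. Average Proposition 4.3 over translates of a progression with $j^4$ terms and step $10a_{j-1}$. This shows that the points of $[-r/4,r/4]$ where $y$ is not $j$-attractive have measure at most $j^{-3}$. Hence, for almost every such $x$, there is $j_0$ such that $y$ is $j$-attractive at $x$ for all $j\ge j_0$.

Except for countably many $t$, the line $y$ is a uniform limit of level lines with levels $t^*<t$ tending to $t$. To see this, consider the points $(t,y)$ of $\mathbb R\times C([-r,r])$ having no such point with smaller level within distance $1/n$. They form a $1/n$-separated subset of a separable space, so they are countable.

For nonexceptional $t$ and $x$ as above, choose a pair $(y,y^*)$ with $0<s\le1$ and $\sup h<6\delta_{j_0}$. By induction, it has a $j$-pinch within distance $a_{j-1}$ of $x$ for every $j\ge j_0$. Therefore $h(x)=0$.

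Both $E_t$ and $E_{t^*}$ have density $1/2$ at $(x,y(x))$, and $t^*\ne t$. So this point belongs to the set $S$ where $\hat u$ has no approximate limit. The covering property of the charts and the coarea formula give

$$|D\hat u|(\mathbb T\setminus S)=\int\mathcal H^1(\partial E_t\setminus S)\,dt=0 .$$

The restriction of $D\hat u$ to $S$ is its jump part, which is absolutely continuous with respect to length on the jump set [2, Chapter 3]. All the assertions follow. ∎

## 6. Dimension of the set separating the zones

### 6.1. Counting level lines

Many separated lines with close levels would coalesce on both sides of a point. They would then provide many routes with almost the same action. We show that this is too unlikely to occur anywhere.

**Proposition 6.1.** *Fix $0<\gamma<\min\{1/11,(1-\beta)/3\}$. Almost surely, for large $j$, the following holds for every $|x|\le r/3$. Suppose a family of level lines has its levels in an interval of length $\delta_j^{\alpha_++12\gamma}$ and its heights at $x$ in an interval of length $\delta_j$. Then these heights can be covered by at most $\delta_j^{-\gamma^2}$ intervals of length $\delta_j^{1+\gamma}$.*

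*Proof.* Write $\delta=\delta_j$, and take $\varepsilon=\beta\gamma^2/8$. If the conclusion fails, the family contains more than $\delta^{-\gamma^2}$ lines whose heights at $x$ are $\delta^{1+\gamma}$-separated.

*Step 1: many routes with almost equal action.* Consider the two progressions $x\pm10na_{j-1}$, $1\le n\le j^4$. Mark one point in each $(j-1)$-flank of each term. By (3.2), the gap between the extreme lines is at most $\delta^{1-\gamma^2/4}$ at each of these $4j^4$ marks.

Split the ordered lines into groups of $j+1$ consecutive lines. There are at least $\delta^{-\gamma^2}/(4j)$ groups. Their gaps, summed over all groups and marks, total at most $4j^4\delta^{1-\gamma^2/4}$. So some group $y_0\le\dots\le y_j$ has $y_j-y_0<\delta$ at every mark. Let $t$ be the level of $y_0$.

Put $j'=\lceil(1+11\gamma)j\rceil$. For $j\le i<j'$ we have $\delta^{\alpha_++12\gamma}\le s_i$. Apply Proposition 4.3 at all these scales. In each progression, at most $4j^2$ terms are excluded, so there is a term at which $y_0$ is $i$-attractive for all $j\le i<j'$. Starting from the marks, we conclude that $(y_0,y_j)$ has a $j'$-pinch on each side of $x$, at distance between $a_j$ and $j^5a_j/2$.

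These points are pinches of every pair $(y_0,y_m)$. Lemma 3.3, (3.2), and (2.4) give curves $\tilde y_m$ with the end values of $y_0$, equal to $y_m$ within distance $a_j/2$ of $x$, such that

$$0\le A_t(\tilde y_m)-A_t(y_0)\le C_1e_{j'}+2j^5a_j\,\delta^{\alpha+12\gamma}\delta^{1-\gamma^2/4}\le\tfrac12\delta^{10\gamma}e_j . \tag{6.1}$$

*Step 2: reduction to finitely many configurations.* Take a $j$-window $I$ containing $x$ in its middle third. By Proposition 3.1 and Lemma 3.2, some $z\in\mathcal Z(I)$ satisfies $\|y_m-z\|_I\le C\delta$ for all $m$.

Choose $i$ with $\delta^{1+\gamma}/40<\delta_i\le\delta^{1+\gamma}/20$. Choose an interval $J\ni x$ of length $\delta^{3\gamma}\ell_j$ with left endpoint in $\delta\mathbb Z$, which is possible because $3\gamma+\beta<1$. On $J^+$, the function $y_m-z$ varies by at most $C\delta^{1+3\gamma/2}=o(\delta_i)$. Hence there are integers $n_m$ with

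$$|y_m-z-n_m\delta_i|\le\tfrac23\delta_i\ \text{ on }J^+,\qquad |n_m|\le C\delta^{-\gamma},\qquad n_m-n_{m-1}\ge10 .$$

Round $y_0(-r)$, $y_0(r)$, and $t$ to $\bar a,\bar b,\bar t\in\delta^q\mathbb Z$. Let $V_m$ be the infimum of $A_{\bar t}(y)$ over 1-Lipschitz curves with end values $\bar a,\bar b$ and with $|y-z-n_m\delta_i|\le\delta_i$ on $J^+$.

Correct end values by affine functions and use (R). Minimality of $y_0$ bounds $V_m$ from below, and (6.1) bounds it from above. We obtain

$$|V_m-V_{m-1}|\le\delta^{10\gamma}e_j,\qquad m=1,\dots,j. \tag{6.2}$$

*Step 3: the probability of (6.2).* Condition on $\xi_3,\dots,\xi_j$, and fix a configuration $(I,z,J,\bar a,\bar b,\bar t,n_0,\dots,n_j)$. For $1\le m\le j$, place a gate of scale $i$ over $J$ above $z+n_{m-1}\delta_i$. These gates are disjoint and $i>j$, so their amplitudes $X_m$ are conditionally independent standard Gaussians. By (4.1) and (2.4), their common mass satisfies

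$$\mu\ge c\,\delta^{\gamma(H+3/2)+3\gamma/2}j^{-1/2}e_j\ge\delta^{4\gamma}e_j .$$

Every curve competing in $V_m$ passes above gates $1,\dots,m$ and below the others. Thus $V_m-V_{m-1}$ equals $\mu X_m$ plus a function of the remainder $f^\perp$. The conditional probability of (6.2) is therefore at most $\delta^{6\gamma j}$.

There are at most $\delta^{-C}(C\delta^{-\gamma})^{j+1}$ configurations. The resulting bound is summable in $j$, so almost surely no configuration satisfies (6.2) for large $j$. ∎

### 6.2. The exact dimension

**Theorem 6.2.** *Let $-1<H<1/2$. Almost surely, for every open set $U$ that meets $\Sigma$,*

$$\dim_{\mathrm H}(\Sigma\cap U)=\dim_{\mathrm{box}}(\Sigma\cap U)=\max\Big\{1,\ \frac{4(1+H)}3\Big\}.$$

*In particular, the strongly homogeneous zones form an open set of full measure.*

*Proof.* By (2.3), the boundedness of $\hat u$, and Theorem 3.4, every small ball $B$ of radius $\varrho$ satisfies

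$$|D\hat u|(B)\le M\varrho^{1+\alpha_+}|\log\varrho|^{2/3}.$$

Since $|D\hat u|(U)>0$, the mass distribution principle gives $\dim_{\mathrm H}(\Sigma\cap U)\ge1+\alpha_+$.

For the upper bound, fix $\gamma$ as in Proposition 6.1 and a sufficiently large $j_0$. Set $j_{m+1}=\lfloor(1+\gamma)j_m\rfloor$, so that $\sum_{m<n}j_m\le2j_n/\gamma$. Put $\delta=\delta_{j_n}$, and split $[-1/r,1/r]$ into $C\delta^{-\alpha_+-12\gamma}$ intervals of length at most $\delta^{\alpha_++12\gamma}$.

Consider the lines whose levels lie in one of these intervals, and apply Proposition 6.1 successively at $j_0,\dots,j_{n-1}$. Their heights at any given $x$ are covered by

$$M\prod_{m<n}\delta_{j_m}^{-\gamma^2}\le M\delta^{-2\gamma}$$

intervals of length $\delta$. Level lines are 1-Lipschitz, so it suffices to consider $x\in\delta\mathbb Z$. The parts of all level lines over $[-r/4,r/4]$ are thus covered by $M\delta^{-1-\alpha_+-14\gamma}$ squares of side $\delta$.

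By the coarea formula, $\Sigma$ lies in the closure of $\bigcup_t\partial E_t$. Sum over the covering charts and interpolate between the scales $\delta_{j_n}$. The upper box dimension of $\Sigma$ is then at most $(1+\gamma)(1+\alpha_++14\gamma)$. Let $\gamma\to0$ along a sequence. ∎

**Corollary 6.3.** *Let $-1/4<H<1/2$. Almost surely, for $|D\hat u|$-almost every $\boldsymbol p$,*

$$\lim_{\varrho\to0}\frac{\log\operatorname{osc}_{B(\boldsymbol p,\varrho)}\hat u}{\log\varrho}=\frac{1+4H}3 .$$

*In particular, $\hat u$ has no larger Hölder exponent on any ball where it is nonconstant.*

*Proof.* Theorem 3.4 shows that the lower limit is at least $\alpha$. Fix $\theta>0$. By Theorem 6.2, for large $j$ the dyadic squares of side $\delta_j$ with $|D\hat u|$-mass below $\delta_j^{1+\alpha+\theta}$ have total mass at most $\delta_j^{\theta/2}$. Hence $|D\hat u|$-almost every $\boldsymbol p$ belongs to only finitely many of them. By (2.3), the oscillation on $B(\boldsymbol p,2\delta_j)$ is then eventually at least $\delta_j^{\alpha+\theta}/M$. Let $\theta\to0$. ∎

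## 7. Local strong homogeneity

We finish with the continuum counterpart of the stability property in [16]. The compactness step below follows the extended support argument of [9]. The randomness serves to show that no minimizer of (2.1) has boundary outside $\Sigma$. We write $\Sigma(f)$ to display the dependence on the data.

**Theorem 7.1.** *Let $-1<H<1/2$. Almost surely, for every open set $U\supset\Sigma(f)$ there is $\varrho>0$ such that $\Sigma(f+n)\subset U$ whenever $\|n\|_{L^\infty}<\varrho$.*

*Proof.* Fix a ball $B$ and a nonzero $\phi\in C_c^\infty(B)$ with mean zero. On functions that are constant on $B$, the objective $\mathcal E_{f+a\phi}$ does not depend on $a$. Let $u_B$ be its minimizer in this class. The estimate for $f+a\phi$ is constant on $B$ exactly when $u_B$ minimizes $\mathcal E_{f+a\phi}$ globally. The objective is affine in $a$, so these values of $a$ form an interval.

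Since $\phi$ belongs to the Cameron–Martin space of the noise, the coordinate of $f$ along $\phi$ is a nondegenerate Gaussian independent of the remainder. So almost surely $0$ is not an endpoint of this interval.

Suppose $\hat u$ is constant on $B$. Then $\hat u$ is unchanged for small $|a|$, and so is every $E_t$. The minimum of (2.1) is also unchanged, because $\int_{E_t}\phi=0$. Let $E$ be any minimizer of (2.1) for $f$. Using it as a competitor for both signs of $a$ gives $\int_E\phi=0$. Let $B$ range over a countable base and $\phi$ over countable dense families. We conclude that, almost surely, every minimizer of (2.1) has its boundary in $\Sigma(f)$.

If the theorem failed, there would be perturbations $n_k\to0$ in $L^\infty$, bounded levels $t_k$, and points $\boldsymbol p_k\in\partial E_{t_k}(f+n_k)$ converging to some $\boldsymbol p\notin U$. These sets satisfy (2.2) with uniform constants. By uniform regularity, a subsequence converges, together with its boundaries, to a minimizer $E$ of (2.1) for $f$. Then $\boldsymbol p\in\partial E\subset\Sigma(f)$, a contradiction. ∎

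## 8. Conclusion

For planar total variation denoising of a Lipschitz image under the noise (1.1), the exponent $\alpha=(1+4H)/3$ governs the staircase. When $\alpha>0$, a nonconstant estimate is continuous with sharp exponent $\alpha$, and it varies only on a set of dimension $1+\alpha$. When $\alpha<0$, that set has dimension one and all variation occurs through jumps.

At $H=-1/4$, Theorems 6.2 and 7.1 apply, but we do not decide whether the estimate is continuous. The pinching argument uses the fact that level lines are curves, and we make no claim in higher dimensions.

## 9. Appendix

Fix an interval $I\subset(-r,r)$ of length $\ell$, and omit it from the notation for norms and actions. Let $W_i$ be the contribution of $\xi_i$ to $W$. The constants in this section do not depend on $\kappa$.

**Lemma 9.1.** *Let $z$ be a deterministic curve on $I$, and let $i\ge3$ and $K\ge1$. With probability at least $1-Ce^{-K^2}$, all curves $z+w$ satisfy*

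$$|W_i(z+w)-W_i(z)|\le C\delta_i^{H+3/2}\ell^{1/2}R^{1/2}(K+\log R),\qquad R=2+\|w\|/\delta_i, \tag{9.1}$$

*and those with $\|w\|\le2\delta_i$ satisfy, for $k=0,1$ and all Lipschitz $\psi$,*

$$\Big|\int_I\psi\,\partial_2^k\xi_i(x,z+w)\,dx\Big|\le CK\delta_i^{H+1/2-k}\ell^{1/2}\|\psi\| . \tag{9.2}$$

*Proof.* For $k\le2$, the field $\partial_2^k\xi_i$ has variance at most $C\delta_i^{2H-2k}$ and range of dependence $2\delta_i$. Hence, along any deterministic curve $y$,

$$\operatorname{Var}\int_I\psi\,\partial_2^k\xi_i(x,y)\,dx\le C\delta_i^{2H+1-2k}\int_I\psi^2 . \tag{9.3}$$

We also have $\operatorname{Var}\langle\xi_i,\phi\rangle\le C\delta_i^{2H+2}\|\phi\|_{L^2(\mathbb T)}^2$.

Put $D=\delta_i^{H+3/2}\ell^{1/2}$. If $\sup|w-\tilde w|\le\theta\delta_i$, these two bounds show that $W_i(z+w)-W_i(z+\tilde w)$ has standard deviation at most $CD\min\{\theta,\sqrt\theta\}$. On the ball $\|w\|\le R\delta_i$, chaining over dyadic $\theta\le2R$ bounds the expected supremum by

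$$CD\sum_\theta\min\{\theta,\sqrt\theta\}\,(R/\theta)^{1/2}\le CDR^{1/2}\log R .$$

The largest standard deviation on this ball is at most $CDR^{1/2}$. Concentration and a union bound over dyadic $R$ prove (9.1).

For (9.2), consider the primitive of $\partial_2^k\xi_i(x,z+w)$ that vanishes at the left end of $I$, as a process indexed by $(w,x)$. By (9.3), its canonical distance is at most

$$C\delta_i^{H+1/2-k}\ell^{1/2}\Big(\frac{\sup|w-\tilde w|}{\delta_i}+\Big(\frac{|x-\tilde x|}{\ell}\Big)^{1/2}\Big).$$

Dudley's integral converges. With the stated probability, the supremum of this process is thus at most $CK\delta_i^{H+1/2-k}\ell^{1/2}$. Integrate by parts and use $\sup|\psi|+\int|\psi'|\le\|\psi\|$. ∎

*Proof of Proposition 3.1.* Let $I$ be a $j$-window, so that $\ell=\ell_j$.

*Step 1: the reference curves.* Take $(a,b,\bar t)\in(\delta_j^q\mathbb Z)^3$ with $|a|,|b|\le2r$, $|a-b|\le\ell/2$, and $|\bar t|\le2/r$. Let $\mathcal C$ be the compact convex set of 1-Lipschitz curves on $I$ with end values $a,b$.

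For $2\le i\le j$, let $A^i$ be the action at level $\bar t$ with $f$ replaced by $g+\sum_{3\le k\le i}\xi_k$. Let $z_i$ be a minimizer of $A^i$ on $\mathcal C$, chosen measurably with respect to these layers. The family $\mathcal Z(I)$ consists of the curves $z_j$ obtained from all triples $(a,b,\bar t)$.

Apply Lemma 9.1 to each layer $i$, with the independent base curve $z_{\min\{i-1,j\}}$ and with $K=K_0\max\{i,j\}^{1/2}$. If $K_0$ is large in terms of $q$, the failure probabilities are summable over $j$, windows, triples, and layers. So almost surely all these estimates hold for large $j$.

*Step 2: the coarse layers.* Let $i\le j$, let $y$ be a curve with $\|y-z_{i-1}\|\le\delta_i$, and put $\Lambda_i(w)=\int_I\xi_i(x,y)w\,dx$. For all curves $y+w$,

$$|\Lambda_i(w)|\le\eta_i\frac{\delta_i\|w\|}{\ell},\qquad |W_i(y+w)-W_i(y)-\Lambda_i(w)|\le\eta_i\frac{\|w\|^2}{\ell}, \tag{9.4}$$

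where

$$\eta_i=C\sqrt j\,\delta_i^{H-1/2}\ell^{3/2}=C\kappa\,2^{-(j-i)(1/2-H)} .$$

The first bound is (9.2) with $k=0$. For $\|w\|\le\delta_i$, the second follows from Taylor's formula and (9.2) with $k=1$ and $\psi=w^2$. For larger $w$, it follows from (9.1) and the first bound.

Since $H<1/2$, we have $\sum_{i\le j}\eta_i\le C\kappa$. The Taylor remainder due to $g$ is at most $\operatorname{Lip}(g)\,\ell\|w\|^2$, which is below $\kappa\|w\|^2/\ell$ for large $j$.

We prove by induction on $i\le j$ that

$$\|z_i-z_{k-1}\|\le\delta_k\qquad\text{for }3\le k\le i. \tag{9.5}$$

There is nothing to prove for $i=2$. Suppose the claim holds up to some $i<j$, and put $w=z_{i+1}-z_i$. Then (9.4) applies at $z_i$ to all layers up to $i+1$. The first variation of $A^i$ at $z_i$ in the direction $w$ is nonnegative, and the length exceeds its linearization by at least $c\|w\|^2/\ell$. Therefore

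$$0\ge A^{i+1}(z_{i+1})-A^{i+1}(z_i)\ge\frac{(c-C\kappa)\|w\|^2-\eta_{i+1}\delta_{i+1}\|w\|}{\ell}.$$

For small $\kappa$, this gives $\|z_{i+1}-z_i\|\le C\eta_{i+1}\delta_{i+1}$. Summing the increments yields $\|z_{i+1}-z_{k-1}\|\le C\kappa\delta_k\le\delta_k$, which completes the induction.

*Step 3: the fine layers.* Put $z=z_j$ and $R=2+\|w\|/\delta_j$. Since $H>-1$, (9.1) and (2.4) give

$$\sum_{i>j}|W_i(z+w)-W_i(z)|\le C\delta_j^{H+3/2}\ell^{1/2}R^{1/2}\sum_{n\ge1}2^{-n(H+1)}\big(\sqrt j+n+\log R\big)\le C\kappa e_jR .$$

Combining this with (9.4) and (9.5), we obtain

$$|W(z+w)-W(z)-\Lambda(w)|\le C\kappa\frac{\|w\|^2+\delta_j^2}{\ell},\qquad \Lambda(w)=\int_I\Big(g+\sum_{i\le j}\xi_i\Big)(x,z)\,w\,dx . \tag{9.6}$$

The first-order optimality of $z$ then shows that, whenever $z+w\in\mathcal C$,

$$A_{\bar t}(z+w)-A_{\bar t}(z)\ge\frac{c\|w\|^2-C\kappa(\|w\|^2+\delta_j^2)}{\ell}. \tag{9.7}$$

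*Step 4: passage to a level line.* Let $y$ be a level line of level $t$. Choose $(a,b,\bar t)$ by rounding its end values on $I$ and its level, and let $m$ be the affine function for which $y-m\in\mathcal C$. The curve $z+m$ has the end values of $y$. By minimality of $y$ and (R),

$$A_{\bar t}(y-m)\le A_t(y)+\delta_j^4\le A_t(z+m)+\delta_j^4\le A_{\bar t}(z)+2\delta_j^4 .$$

Now (9.7) gives $\|y-m-z\|\le C\sqrt\kappa\,\delta_j$ for large $j$. This proves (a) when $\kappa$ is small. Applying (9.6) to $y-z+w$ and to $y-z$, and subtracting, proves (b). ∎
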